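# Deviance Information Criterion for Hierarchical Models: Theoretical Justification and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper justifies the deviance information criterion (DIC) for a class of hierarchical models in which the number of latent variables is unrestricted and the prior is not negligible. The observations are independent given the latent variables. The likelihood is a canonical exponential family with the correct variance function, and the prior is log-concave given the hyperparameters. Under compactness and tail conditions and small leverage, DIC estimates the realized predictive loss, up to a term common to all models, with mean absolute error $O(\gamma q+\sqrt{qI}+I)$. Here $q$ is the expected loss of a posterior draw, $\gamma^2$ is the maximal leverage, and $I$ measures the information gained about the hyperparameters. For normal data with known variance, compactness and small leverage are unnecessary and the first term vanishes. An oracle inequality follows when the effective number of parameters is at most of the order of the risk. Both leading terms of the bound are attained. When $I$ is of the order of $q$, DIC can be exactly unbiased and yet rank the candidate models in reverse order with probability tending to one.

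*Keywords:* DIC; Hierarchical model; Latent variables; Log-concave prior; Oracle inequality

*JEL:* C11, C23, C52

## 1 Introduction

Spiegelhalter et al. (2002) introduced the deviance information criterion (DIC) for hierarchical models, where counting parameters does not measure complexity. In a typical application each unit, region or period has its own latent variable. The prior ties these variables together, and its influence does not vanish as the sample grows.

The existing justification concerns a different situation. Li, Wang, Yu and Zeng (2022) prove that DIC is asymptotically unbiased for the expected Kullback-Leibler (KL) loss of the plug-in predictive distribution. Their parameter has fixed dimension and their prior is asymptotically negligible, so DIC differs from AIC by $O_p(n^{-1})$. They note that their argument does not apply when the number of latent variables grows with $n$. In that case the version of DIC that treats latent variables as parameters can be biased (Li, Yu and Zeng, 2020). Other versions are discussed by Celeux et al. (2006) and Xiao and Rabe-Hesketh (2026). Plummer (2008) argues, through an approximation to cross-validation, that the effective number of parameters must be small relative to $n$.

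More is known for normal data with known variance, where DIC is the unbiased risk estimate of Stein (1981) applied to the posterior mean. With a fixed normal prior the posterior mean is affine in the data, which is the setting of Li (1987) and Vaida and Blanchard (2005). Bellec and Zhang (2021) obtain oracle inequalities for nonlinear Lipschitz estimators from second moments of Stein's estimate. These results do not cover binary or count data. Nor do they cover general hyperpriors, which can destroy any uniform Lipschitz bound.

This paper asks whether DIC selects a good hierarchical model. The observations are assumed independent given the latent variables, with a canonical link and a correct variance function.

The first contribution is a finite-sample bound on the error of DIC whose constants do not depend on $n$ or on the number of latent variables. It holds for priors that are log-concave given the hyperparameters, under compactness and tail conditions. The relative error is small if every observation has small leverage and if the information gained about the hyperparameters is small relative to the loss. For normal data the leverage condition is not needed. The proof uses neither consistency nor asymptotic normality of the posterior.

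The second contribution is an oracle inequality with logarithmic dependence on the number of candidates. Suppose, in addition, that the effective number of parameters is at most of the order of the risk, and that the logarithm of the number of candidates is of smaller order. Then the model selected by DIC asymptotically does as well as the best candidate.

The third contribution is to show that neither the leverage term nor the information term can be removed. In particular, there are normal models for which DIC is exactly unbiased and selects the worst candidate with probability tending to one. Unbiasedness alone therefore does not justify DIC in high dimensions.

Section 2 sets up the decision problem and states the results. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for posterior expectation, and $E$ refers to the distribution of the data. The letters $c$ and $C$ denote positive constants that may change from line to line.

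## 2 Decision-theoretic Justification of DIC in Hierarchical Models

### 2.1 The decision problem

Let $b$ be the cumulant function of a nondegenerate natural exponential family, and let $\Theta$ be an interval of natural parameters. Up to a term free of $\theta\in\Theta^n$, the deviance of $\mathbf y=(y_1,\dots,y_n)'$ is
$$D(\theta)=2\sum_{i=1}^n\{b(\theta_i)-y_i\theta_i\}.$$
A candidate model is a two-stage prior
$$\lambda\sim\rho,\qquad \theta\mid\lambda\sim\Pi_\lambda ,$$
where $\lambda$ collects the hyperparameters and $\Pi_\lambda$ is a probability measure on $\Theta^n$. Regression coefficients and random effects enter through the law they induce on the linear predictor $\theta$, so $\Pi_\lambda$ may be concentrated on a subspace. The posterior is defined for every $\mathbf y\in\mathbb R^n$. Its $\lambda$-marginal is denoted by $\rho_{\mathbf y}$.

Let the data have means $\mu_i=b'(\theta_i^0)$, and put $\xi=\mathbf y-\mu$ and $u=\theta-\theta^0$. On an independent replicate of $\mathbf y$, the expected deviance of $\theta$ exceeds that of $\theta^0$ by
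$$\ell(u)=2\sum_{i=1}^n\{b(\theta^0_i+u_i)-b(\theta_i^0)-\mu_iu_i\}.$$
This is twice the KL divergence from the data generating process, up to a constant common to all models.

With $\bar\theta=\langle\theta\rangle$ and $\bar u=\langle u\rangle$, define
$$L=\ell(\bar u),\qquad L^+=\langle\ell(u)\rangle,\qquad q=EL^+ .$$
Thus $L$ is the loss of the plug-in predictive distribution, and $EL$ is the risk used by Li et al. (2022), up to the common constant. The loss $L^+$ averages over posterior draws, as does the expected deviance of Plummer (2008).

### 2.2 DIC

The effective number of parameters is $P_D=\langle D(\theta)\rangle-D(\bar\theta)$, and $\mathrm{DIC}=D(\bar\theta)+2P_D$. We also consider $\mathrm{DIC}^+=\langle D(\theta)\rangle+2P_D$, the version with doubled penalty; see Ando (2007) and Plummer (2008).

Since $D(\theta)-D(\theta^0)=\ell(u)-2\xi'u$, we have $L^+=L+P_D$ and
$$\mathrm{DIC}=D(\theta^0)+L+2(P_D-\Omega),\qquad \mathrm{DIC}^+=D(\theta^0)+L^++2(P_D-\Omega),\tag{1}$$
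where $\Omega=\xi'\bar u$. The term $D(\theta^0)$ is the same for all candidates. Both criteria are therefore accurate exactly when $P_D$ is close to $\Omega$.

Let $\bar u_\lambda$, $L_\lambda$, $P_\lambda$ and $\Omega_\lambda$ be the values of $\bar u$, $L$, $P_D$ and $\Omega$ under the prior $\Pi_\lambda$. Then
$$\Omega=\int\Omega_\lambda\,d\rho_{\mathbf y},\qquad P_D=\int P_\lambda\,d\rho_{\mathbf y}+B,\qquad B:=\int L_\lambda\,d\rho_{\mathbf y}-L\ge0 .\tag{2}$$
The inequality follows from the convexity of $\ell$.

### 2.3 Justification of DIC

We impose the following conditions.

**Assumption 1:** The $y_i$ are independent, with means $b'(\theta_i^0)$ and variances $\sigma_i^2=b''(\theta_i^0)$ for some $\theta^0\in\Theta^n$.

**Assumption 2:** For a constant $H$, one of the following holds.

**(a)** $\Theta$ is a compact interval in the interior of the natural parameter space, and every $\Pi_\lambda$ is log-concave. Each $y_i$ has a density on $\mathbb R$, or a mass function on $\mathbb Z$, denoted by $p_i$, and
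$$\min\{P(y_i\le x),P(y_i\ge x)\}\le Hp_i(x)\tag{3}$$
for all $x\in\mathbb R$, or all $x\in\mathbb Z$. In this case put
$$\gamma^2=\sup_{i,\lambda,\,\mathbf y\in\mathbb R^n}\mathrm{Var}(\theta_i\mid\mathbf y,\lambda).$$

**(b)** $\Theta=\mathbb R$, $b(\theta)=\theta^2/2$ and $\mathbf y\sim N(\theta^0,\mathbf I_n)$. Moreover, $\mathrm{Cov}(\theta\mid\mathbf y,\lambda)\preceq H\mathbf I_n$ for all $\mathbf y$ and $\lambda$. In this case put $\gamma=0$.

Let $m$ and $M$ be the minimum and maximum of $b''$ on $\Theta$. Fix any distribution $\rho^*$ for $\lambda$ that does not depend on $\mathbf y$, such as $\rho$ itself, and set
$$J=KL(\rho_{\mathbf y}\,\|\,\rho^*),\qquad I=1+EJ .$$

**Remark 2.1** *Assumption 1 plays the role of the information matrix equality. The data need not come from the exponential family, and $\theta^0$ need not lie in the support of the prior. If $\theta^0$ is random, the results apply conditionally on it, whatever its dependence structure. Condition (3) holds for the normal, binomial, Poisson, negative binomial and gamma families, uniformly over compact $\Theta$.*

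**Remark 2.2** *The number $\gamma^2$ is a maximal leverage. Suppose that in case (a) the prior $\Pi_\lambda$ is supported on a subspace with orthogonal projection $\mathbf P$. The inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}(\theta\mid\mathbf y,\lambda)\preceq\mathbf P/m$. Hence*
$$\mathrm{Var}(\theta_i\mid\mathbf y,\lambda)\le \mathbf P_{ii}/m,\qquad P_\lambda\le (M/m)\,\mathrm{rank}(\mathbf P).\tag{4}$$

**Remark 2.3** *Only the hyperparameters contribute to $J$. If $\lambda$ takes $N$ values, a uniform $\rho^*$ gives $J\le\ln N$. Suppose instead that $\lambda\in[0,1]^d$ and that the log-density of $\rho_{\mathbf y}$ is Lipschitz with constant $\Lambda\ge2$. Then this density is at most $C_d\Lambda^d$, so $J\le C_d\ln\Lambda$. A fixed number of smooth hyperparameters thus contributes $O(\ln n)$ when $\Lambda$ is polynomial in $n$.*

In the next three results, $\delta_0$, $c$ and $C$ are positive constants that depend only on $b$, $\Theta$ and $H$. The lemma treats a fixed value of the hyperparameters.

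**Lemma 2.1** *Let Assumptions 1–2 hold, let $\varepsilon>0$, and suppose $\delta:=\varepsilon+\gamma\le\delta_0$. For every $\lambda$ there is a random variable $X_\lambda\ge0$ with $E\exp(c\varepsilon X_\lambda)\le C$ such that*
$$|P_\lambda-\Omega_\lambda|\le C\delta(L_\lambda+P_\lambda)+X_\lambda,\qquad EL_\lambda\le C(L_\lambda+\delta P_\lambda)+X_\lambda .\tag{5}$$

**Theorem 2.1** *Under Assumptions 1–2 with $\gamma\le\delta_0/2$, for every $n$,*
$$E\left|\mathrm{DIC}-D(\theta^0)-L\right|\le C\left(\gamma q+\sqrt{qI}+I\right).\tag{6}$$
*The same bound holds with $\mathrm{DIC}^+$ and $L^+$ in place of $\mathrm{DIC}$ and $L$.*

**Remark 2.4** *The theorem bounds the absolute error, and not only the bias. The error is $o(q)$ if $\gamma\to0$ and $I=o(q)$. In a model without hyperparameters, the proof also shows that the bias is at most $C\gamma q$. If $\gamma^2=O(n^{-1})$ and $q=O(1)$, the bias is then $O(n^{-1/2})$. This holds even if the log-concave prior is nonsmooth, imposes inequality constraints, or changes with $n$.*

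Now consider candidates $k=1,\dots,K$ that satisfy the same case of Assumption 2. Let $\gamma$ be the largest of their values, and put
$$I_K=\ln(2K)+E\max_kJ_k .$$
Let $\hat k$ minimize DIC and let $\tilde k$ minimize $\mathrm{DIC}^+$. For the plug-in loss we use one more condition.

**Assumption 3:** There are $A\ge1$ and $r\ge0$ such that $\sup_{\mathbf y}P_{k,\lambda}\le A(EL_{k,\lambda}+r)$ for all $k$ and $\lambda$.

**Theorem 2.2** *Let Assumptions 1–2 hold, let $\varepsilon>0$, and suppose $\delta=\varepsilon+\gamma\le\delta_0$. Then*
$$EL^+_{\tilde k}\le(1+C\delta)\min_kEL_k^++CI_K/\varepsilon .\tag{7}$$
*If Assumption 3 also holds and $A\delta\le\delta_0$, then*
$$EL_{\hat k}\le(1+CA\delta)\min_kEL_k+CA\delta r+CI_K/\varepsilon .\tag{8}$$

**Remark 2.5** *Write $R=\min_kEL_k$. Suppose that $A$ is bounded, $r\le R$, $\gamma\to0$ and $I_K=o(R)$. Taking $\varepsilon=\sqrt{I_K/R}$ in (8) gives*
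$$\frac{EL_{\hat k}}{R}\le1+O\left(\gamma+\sqrt{I_K/R}\right).\tag{9}$$
*In this sense DIC is asymptotically efficient. By (7), the corresponding statement for $\mathrm{DIC}^+$ and $L^+$ does not need Assumption 3.*

### 2.4 Limits of the justification

The first result shows that the term $\gamma q$ cannot be improved for a non-normal likelihood.

**Proposition 2.1** *Let the data satisfy Assumptions 1 and 2(a), with every $\theta^0_i$ equal to an interior point $\theta_*$ of $\Theta$ at which $b'''(\theta_*)\ne0$. Under the prior, let the $\theta_i$ be independent and uniform on $[\theta_*,\theta_*+w]$. Then $\gamma\le w/2$, $q\le Mnw^2$, and, as $w\to0$, uniformly in $n$,*
$$E(P_D-\Omega)=n\left\{b'''(\theta_*)w^3/24+O(w^4)\right\}.$$

The second result concerns the term $\sqrt{qI}$. A prior with $N$ atoms is a hierarchical model in which $\lambda$ labels the atom and $\Pi_\lambda$ is a point mass. For normal data it satisfies Assumptions 1–3, with $\gamma=0$, $A=1$, $r=0$ and $J\le\ln N$. Stein's identity gives $EP_D=E\Omega$, so DIC is exactly unbiased.

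**Theorem 2.3** *Let $\mathbf y\sim N(0,\mathbf I_n)$, let $b(\theta)=\theta^2/2$, and fix $\kappa\in(0,3/4]$. Each of the following holds, for all large $n$, for a suitable choice of priors on $[-1,1]^n$ having at most $e^{\kappa^2n}$ atoms each.*

*(i) For a single model, $E|P_D-\Omega|\ge c\kappa n$ with an absolute constant $c$, while $q\le n$ and $I\le1+\kappa^2n$.*

*(ii) For any fixed $K\ge2$, the probability that*
$$\mathrm{DIC}_j<\mathrm{DIC}_k\iff L_j>L_k\qquad\text{for all }j\ne k$$
*tends to one, and $EL_{\hat k}-\min_kEL_k\ge c_{\kappa,K}\,n$ with $c_{\kappa,K}>0$.*

*(iii) Let $\kappa=3/4$ and $\eta>0$. Add the true model, the point mass at $0$, to $K(\eta)$ such candidates, where $K(\eta)$ does not depend on $n$. With probability at least $1-\eta$, DIC selects the candidate with the largest loss, and this loss exceeds $n/6$.*

**Remark 2.6** *In this construction the posterior is carried by a few distant atoms with random weights. If one atom dominates, $P_D$ is small and the plug-in loss is large. If several atoms share the weight, averaging lowers the loss and raises $P_D$. The true optimism $2\Omega$ is the same to first order in both cases. DIC therefore favors the fits that predict worst.*

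## 3 Examples

### 3.1 Panel models for binary and count data

Consider a logit or Poisson model with $N$ units, $T$ periods and linear predictor $\theta_{it}=a_i+x_{it}'\beta$, where $\beta\in\mathbb R^p$. Given $\lambda$, let the prior of $(a,\beta)$ be log-concave and restricted to $\theta\in\Theta^{NT}$, with $\Theta$ compact. This allows independent or spatially correlated normal effects, Laplace priors and order restrictions.

Let $\tilde X$ be the matrix of regressors in deviations from unit means, assumed to have full column rank. By (4),
$$\gamma^2\le\frac1m\left\{\frac1T+\max_{i,t}\tilde x_{it}'(\tilde X'\tilde X)^{-1}\tilde x_{it}\right\},\qquad P_\lambda\le\frac Mm(N+p).$$
If $R\ge c(N+p)$, Assumption 3 holds with bounded $A$ and $r=R$. Under Assumption 1 and (3), DIC is then efficient provided that $T\to\infty$, the within leverages tend to zero, and $I_K=o(N+p)$. There is no condition relating $N$ to $T$, so $T$ may grow arbitrarily slowly.

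### 3.2 Normal models with one latent variable per observation

Let $y_t=\theta_t+e_t$, with independent standard normal errors. Assumption 2(b) holds with $H=1$ whenever $\Pi_\lambda$ is log-concave. This includes linear Gaussian state space models with stationary or integrated states, and regressions with Laplace priors and any number of regressors.

Assumption 2(b) also holds, with $H=d^2/4$, if given $\lambda$ the $\theta_t$ are independent with arbitrary laws on intervals of length $d$. This includes bounded mixture and spike-and-slab priors, which are not log-concave.

In all these cases $P_\lambda\le Hn$. Hence DIC is efficient if $R\ge cn$ and $I_K=o(n)$, although the effective number of parameters may be proportional to $n$. By Theorem 2.3(ii), the condition $I_K=o(n)$ cannot be replaced by $I_K\le\eta n$ for any fixed $\eta>0$.

Smaller risks are also covered. If the conditional posterior mean is affine with smoothing matrix $S_\lambda$, then $P_\lambda=\mathbf{tr}(S_\lambda)$ and $EL_\lambda\ge\mathbf{tr}(S_\lambda^2)$. Assumption 3 then holds whenever $\mathbf{tr}(S_\lambda)\le A\,\mathbf{tr}(S^2_\lambda)$.

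## 4 Conclusion

For the hierarchical models considered here, the accuracy of DIC is governed by the leverage of a single observation and by the information gained about the hyperparameters. The number of latent variables does not enter the bound separately. When the leverage is small and the information is small relative to the risk, DIC estimates the realized loss, and under Assumption 3 it selects efficiently. Each condition is needed in general.

The justification is in relative terms and does not assert an additive $o(1)$ error. It concerns prediction of new observations with the same latent variables. Unknown dispersion, non-canonical links, and dependence that remains after conditioning on the latent variables are not covered. Neither are non-normal models whose leverage stays large, such as the usual stochastic volatility models.

## Appendix

### A.1 Preliminaries

We use four known facts. Here $W$ is the quadratic Wasserstein distance and $\mathrm{Ent}(Z)=E(Z\ln Z)-EZ\ln EZ$.

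**(F1)** Let $dp\propto e^{-U}d\Pi$, where $\Pi$ is log-concave and $\nabla^2U\succeq m\mathbf I$ on its support. Then $W^2(\tilde p,p)\le(2/m)KL(\tilde p\|p)$ for every $\tilde p$ (Bobkov and Ledoux, 2000).

**(F2)** Linear images of log-concave laws are log-concave. A real log-concave variable $Z$ has a log-concave survival function and satisfies $E|Z-EZ|^3\le C(\mathrm{Var}Z)^{3/2}$ (Borell, 1974).

**(F3)** Suppose a law on $\mathbb R$ satisfies $\mathrm{Var}(f)\le C_0Ef'^2$ for all Lipschitz $f$. Then $\mathrm{Ent}(e^f)\le CE(f'^2e^f)$ whenever $|f'|\le c$, with $c$ and $C$ depending only on $C_0$ (Bobkov and Ledoux, 1997).

**(F4)** For probability measures $p$ and $\tilde p$, $\int f\,d\tilde p\le KL(\tilde p\|p)+\ln\int e^fdp$.

For a smooth $f$ on $\mathbb R^n$ and the coordinate vectors $e_i$, put
$$\nabla_i^*f(\mathbf y)=\sup_{|s|\le1}|\partial_if(\mathbf y+se_i)|,\qquad|\nabla^*f|^2=\sum_i(\nabla_i^*f)^2 .$$

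**Lemma A.1** *Under Assumptions 1 and 2(a), if $\nabla^*_if\le c$ for all $i$, then $Ee^{f-Ef}\le Ee^{C|\nabla^*f|^2}$.*

**Proof.** Suppose first that $y_i$ has a density. For $g$ vanishing at the median, (3) and Fubini's theorem give $E|g|\le HE|g'|$. Applying this to $g^2$ gives the hypothesis of (F3) with $C_0=4H^2$.

Suppose next that $y_i$ is integer valued, and let $U$ be independent and uniform on $[0,1]$. The density of $y_i+U$ satisfies (3). Given a function $f$ of one variable, let $\tilde f$ equal $f(j)$ on $[j,j+1/2]$ for each integer $j$, and interpolate linearly elsewhere. Conditioning on $U$ gives $\mathrm{Ent}(e^{\tilde f(y_i+U)})\ge\frac12\mathrm{Ent}(e^{f(y_i)})$, and (F3) applies to $\tilde f$.

In both cases $\mathrm{Ent}(e^{f(y_i)})\le CE\{(\nabla^*f)^2e^f\}$. By tensorization of entropy, for $0<t\le1$,
$$\mathrm{Ent}(e^{tf})\le\tfrac12t^2E(ge^{tf}),\qquad g:=C|\nabla^*f|^2 .$$
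We finish as in Bobkov and Götze (1999). With $\beta=\ln Ee^g$, (F4) gives $E(ge^{tf})\le\mathrm{Ent}(e^{tf})+\beta Ee^{tf}$. Hence $\mathrm{Ent}(e^{tf})\le t^2\beta Ee^{tf}$. This says that the derivative of $t^{-1}\ln Ee^{tf}$ is at most $\beta$. Integrate over $(0,1]$. ■

Let $k_i(x)=E(\xi_i1\{y_i>x\})\ge0$ and $\mathcal S_if=\int k_i(x)f(x)dx$. By Fubini's theorem,
$$E\{\xi_if(y_i)\}=\mathcal S_if',\qquad\mathcal S_i1=\sigma_i^2 .$$
On functions of $\mathbf y$, the operator $\mathcal S_i$ acts on the $i$th coordinate.

**Lemma A.2** *Under Assumptions 1 and 2(a), for bounded smooth $f$,*
$$|\mathcal S_if-\sigma_i^2Ef(y_i)|\le C\mathcal S_i|f'|.\tag{10}$$
*If also $f\ge0$, then*
$$E\inf_{|s|\le1}f(y_i+s)\le C\mathcal S_if .\tag{11}$$

**Proof.** Drop the index $i$. By (3), the tails decay geometrically on both sides of the median. Hence $Ee^{c|\xi|}\le C$, and $P(y>x+s)\le Ce^{-cs}P(y>x)$ for $x\ge\mu$ and $s\ge0$. Since $\sigma^2\ge m$, the Paley-Zygmund inequality gives
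$$P(|y-x|\ge c)\ge c\quad\text{for every real }x.\tag{12}$$
In particular $E\xi_+=E|\xi|/2\ge c$.

For $x\ge\mu$ we have $k(x)\ge\max(E\xi_+,x-\mu)P(y>x)$. Therefore $P(y>x)\le Ck(x)$, and
$$\int_x^\infty k=E\{\xi(y-x)_+\}\le C(1+x-\mu)P(y>x)\le Ck(x).$$
The symmetric bounds hold for $x<\mu$. Substituting $f(x)=f(\mu)+\int_\mu^xf'$ into the left side of (10) and using these bounds proves (10).

For an independent copy $\tilde y$ of $y$,
$$\mathcal Sf=\tfrac12E\Big\{|y-\tilde y|\int_{y\wedge\tilde y}^{y\vee\tilde y}f\Big\}.$$
Applying (12) to $\tilde y$, conditionally on $y$, gives (11). ■

### A.2 Proof of Lemma 2.1

Fix $\lambda$ and drop it from the notation. Write $P=P_\lambda$, and let $V$ be the posterior covariance matrix. Then $\partial\bar u/\partial\mathbf y'=V$. The variable $X$ constructed below is jointly measurable in $(\lambda,\mathbf y)$.

**Case (b).** Here $L=|\bar u|^2$ and $P=\mathbf{tr}(V)$. We use the Gaussian change of variables formula, as in Ramer (1974). For $|t|H\le1/2$, the map $\xi\mapsto\xi-t\bar u$ is a diffeomorphism of $\mathbb R^n$, so
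$$E\left[\exp(t\Omega-t^2L/2)\det(\mathbf I_n-tV)\right]=1 .$$
Also $\ln\det(\mathbf I_n-tV)\ge-tP-t^2HP$. Taking $t=\pm\varepsilon$ shows that
$$X_1=\{|\Omega-P|-\varepsilon(L/2+HP)\}_+$$
satisfies $Ee^{\varepsilon X_1}\le3$.

The function $\sqrt L$ is $H$-Lipschitz, so its variance is at most $H^2$. Hence $EL\le2L+X_2$, where $X_2=2(\sqrt L-E\sqrt L)^2+H^2$. Gaussian concentration gives $Ee^{cX_2}\le C$. Take $X=X_1+X_2$.

**Case (a).** Put
$$Q=\Big\langle\sum_i\sigma_i^2u_i^2\Big\rangle,\qquad T=\sum_i\sigma_i^2V_{ii}\le Q .$$
Then $Q$ is within constant factors of $L+P$, and $Q-T$ is within constant factors of $L$.

We first compare $P$ with $T$, and $ET$ with $E\Omega$. We then show that $\Omega$, $Q$ and $T$ concentrate, by passing through their posterior cumulant functions. The latter device comes from the theory of spin glasses; see Barbier et al. (2022) for log-concave measures.

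*Step 1: comparisons.* By Taylor's theorem and (F2),
$$|P-T|\le C\sum_i\left(V_{ii}|\bar u_i|+V_{ii}^{3/2}\right)\le C\gamma Q .\tag{13}$$
The derivative $\partial_iV_{ii}$ is the third central posterior moment of $u_i$. Thus, on all of $\mathbb R^n$,
$$|\partial_iV_{ii}|\le C\gamma V_{ii}.\tag{14}$$

For $|a|\le1/2$, let $\mathbf y^a=\mu+(1+a)\xi$, $\Omega_a=\xi'\bar u(\mathbf y^a)$ and $T_a=T(\mathbf y^a)$. Then $E\Omega_a=(1+a)\sum_iE\mathcal S_i\{V_{ii}(\mathbf y^a)\}$. For small $\delta_0$, (10) and (14) give
$$E\Omega_a=(1+a)\{1+O(\gamma)\}ET_a .\tag{15}$$
Equations (13) and (15), with $a=0$, prove the bias bound in Remark 2.4.

*Step 2: tilted posteriors.* Let $p$ be the joint law of two independent posterior draws $u$ and $v$. Define
$$O_1=\xi'u,\qquad O_2=\sum_i\sigma_i^2u_i^2,\qquad O_3=\tfrac12\sum_i\sigma_i^2(u_i-v_i)^2 .$$
Their means under $p$ are $\Omega$, $Q$ and $T$.

For $a=\pm\varepsilon$, let $dp_{j,a}\propto e^{aO_j}dp$, and put
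$$F_j(a)=\ln\langle e^{aO_j}\rangle,\qquad R_j(a)=F_j(a)-a\langle O_j\rangle,\qquad W_j(a)=W(p,p_{j,a}).$$
Then $R_j(a)=KL(p\|p_{j,a})\ge0$, and
$$KL(p\|p_{j,a})+KL(p_{j,a}\|p)=a\Big\{\int O_j\,dp_{j,a}-\langle O_j\rangle\Big\}.\tag{16}$$

For $j=2,3$, the function $\sqrt{O_j}$ is $C$-Lipschitz. The right side of (16) is therefore at most $C\varepsilon W_j(\sqrt Q+W_j)$. By (F1), the left side is at least $cW_j^2$. For small $\varepsilon$ it follows that
$$W_j(a)^2+R_j(a)\le C\varepsilon^2Q,\qquad j=2,3.$$
For $j=1$ the tilt is linear, so (F1) applies to $p_{1,a}$ and gives $W_1(a)^2\le CR_1(a)$.

Now define
$$Y=F_1(\varepsilon)+F_1(-\varepsilon)+\varepsilon F_2(\varepsilon)=R_1(\varepsilon)+R_1(-\varepsilon)+\varepsilon F_2(\varepsilon).$$
Since $\varepsilon Q\le F_2(\varepsilon)\le2\varepsilon Q$, we obtain, for all $j$ and $a=\pm\varepsilon$,
$$W_j(a)^2+R_j(a)+\varepsilon^2Q\le CY.\tag{17}$$

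*Step 3: the mean of $Y$.* The first marginal of $p_{1,a}$ is the posterior at $\mathbf y^a$. Hence $|\sqrt{T_a}-\sqrt T|\le CW_1(a)$. Let $\bar R=ER_1(a)$, which is finite because $\Theta$ is bounded. By (16), (15) and the Cauchy-Schwarz inequality,
$$\bar R\le\varepsilon|E\Omega_a-E\Omega|\le C\varepsilon\left(\delta ET+E|T_a-T|\right)\le C\varepsilon\left(\delta EQ+\sqrt{\bar R\,EQ}+\bar R\right).$$
For small $\varepsilon$ this implies $\bar R\le C\varepsilon\delta EQ$. Therefore
$$EY\le C\varepsilon\delta\,EQ.\tag{18}$$

*Step 4: gradients.* Fix $\mathbf y$, $j$ and $a$. Couple $(u,v)\sim p$ and $(\tilde u,\tilde v)\sim p_{j,a}$ optimally, and write $\mathbb E$ for expectation under the coupling. Let
$$z_i=u_i+v_i,\qquad\tilde z_i=\tilde u_i+\tilde v_i+a1\{j=1\}\tilde u_i .$$
Direct differentiation shows that $\partial_iF_j(a)$, evaluated at $\mathbf y+se_i$, equals
$$\frac{\mathbb E(\tilde z_ie^{s\tilde z_i})}{\mathbb Ee^{s\tilde z_i}}-\frac{\mathbb E(z_ie^{sz_i})}{\mathbb Ee^{sz_i}} .$$
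The variables $z_i$ and $\tilde z_i$ are bounded. For $|s|\le1$, this expression is thus at most $C\,\mathbb E|\tilde z_i-z_i|$ in absolute value. Summing squares and using (17),
$$\nabla_i^*F_j(a)\le C,\qquad|\nabla^*F_j(a)|^2\le C\{W_j(a)^2+\varepsilon^2Q\}\le CY .$$
By the definition of $Y$, also $\nabla^*_iY\le C$ and $|\nabla^*Y|^2\le CY$.

*Step 5: concentration.* Fix a sufficiently small constant $t>0$. Then $Ee^{tY}<\infty$, because $Y$ has bounded partial derivatives. Lemma A.1 and Jensen's inequality give
$$\ln Ee^{tY}\le tEY+\ln Ee^{Ct^2Y}\le tEY+\tfrac12\ln Ee^{tY}.$$
Hence $Ee^{tY}\le e^{2tEY}$. A second application of Lemma A.1 gives
$$E\exp[t\{F_j(a)-EF_j(a)\}]\le Ee^{tY}\le e^{2tEY}.$$
We have $a\langle O_j\rangle\le F_j(a)$, and (17) gives $EF_j(a)\le aE\langle O_j\rangle+CEY$. With (18), for $a=\pm\varepsilon$,
$$E\exp\{ta(\langle O_j\rangle-E\langle O_j\rangle)\}\le\exp(C\varepsilon\delta EQ).$$

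Let $\mathcal E=|\Omega-E\Omega|+|Q-EQ|+|T-ET|$. By Hölder's inequality, $X_0=(\mathcal E-C\delta EQ)_+$ satisfies $Ee^{c\varepsilon X_0}\le3$ for suitable $c$ and $C$. Since $EQ\le Q+\mathcal E$, we have $EQ\le2Q+2X_0$ for small $\delta$. Thus $\mathcal E\le C\delta Q+CX_0$.

Finally, by (13) and (15),
$$|P-\Omega|\le C\gamma Q+\mathcal E+|E\Omega-ET|\le C\delta Q+CX_0 ,$$
and
$$EL\le CE(Q-T)\le C(Q-T+\mathcal E)\le C(L+\delta Q+X_0).$$
Taking $X$ to be a constant multiple of $X_0$ proves (5). ■

### A.3 Proof of Theorem 2.1

The number $q$ is finite. This is clear in case (a). In case (b) it follows from $\langle e^{|\theta-\mathbf y|^2/2}\rangle\le C'e^{|\mathbf y|^2}$ and Jensen's inequality, where $C'$ depends on the prior.

Put $\bar X=\int X_\lambda\,d\rho_{\mathbf y}$. We account for the dependence of $\rho_{\mathbf y}$ on the data through (F4), in the manner of Russo and Zou (2016):
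$$c\varepsilon\bar X\le J+\ln Z,\qquad Z=\int e^{c\varepsilon X_\lambda}d\rho^*,\qquad EZ\le C.\tag{19}$$
Since $\int(L_\lambda+P_\lambda)d\rho_{\mathbf y}=L^+$, Lemma 2.1 gives
$$\Delta:=E\int|P_\lambda-\Omega_\lambda|\,d\rho_{\mathbf y}\le C(\delta q+I/\varepsilon).$$
By (2), $E|P_D-\Omega|\le\Delta+EB$. We claim that
$$EB\le C(\Delta+\gamma q).\tag{20}$$

In case (b), Stein's identity for the full posterior mean gives $EP_D=E\Omega$. By (2), $EB=E\int(\Omega_\lambda-P_\lambda)d\rho_{\mathbf y}\le\Delta$.

In case (a), write $V_{\lambda,i}=\mathrm{Var}(\theta_i\mid\mathbf y,\lambda)$. Decompose the full posterior variance of $\theta_i$ as $V_i=G_i+B_i$, where
$$G_i=\int V_{\lambda,i}\,d\rho_{\mathbf y},\qquad B_i=\mathrm{Var}_{\rho_{\mathbf y}}(\bar u_{\lambda,i}).$$
Taylor's theorem gives $B\le M\sum_iB_i$. Next,
$$\partial_iG_i=\int\partial_iV_{\lambda,i}\,d\rho_{\mathbf y}+\mathrm{Cov}_{\rho_{\mathbf y}}(V_{\lambda,i},\bar u_{\lambda,i}).$$
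By (14) and $V_{\lambda,i}\le\gamma^2$, we have $|\partial_iG_i|\le C\gamma G_i+\gamma\sqrt{G_iB_i}\le C\gamma V_i$.

Since $E\Omega=\sum_iE\mathcal S_iV_i$, applying (10) to $G_i$ gives
$$\sum_iE\mathcal S_iB_i\le E\Omega-E\sum_i\sigma_i^2G_i+C\gamma E\Omega\le C(\Delta+\gamma q).\tag{21}$$
The last step uses (13) for each $\lambda$, together with $E\Omega\le\Delta+q$.

It remains to pass from $\mathcal S_iB_i$ to $B_i$. Moving $y_i$ by $|s|\le1$ multiplies every posterior density by a factor in $[1/C,C]$. In particular it changes $V_{\lambda,i}$ by at most a constant factor, and so it moves $\bar u_{\lambda,i}$ by at most $CV_{\lambda,i}(\mathbf y)$. Consequently
$$B_i(\mathbf y)\le C\inf_{|s|\le1}B_i(\mathbf y+se_i)+C\gamma^2G_i(\mathbf y).$$
Take expectations, sum over $i$, and apply (11) and (21). This proves (20).

We have shown that
$$EB+E|P_D-\Omega|\le C(\delta q+I/\varepsilon).\tag{22}$$
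Choose $\varepsilon=\min(\delta_0/2,\sqrt{I/q})$ and use (1). ■

### A.4 Proof of Theorem 2.2

By (19) and Jensen's inequality,
$$E\max_k\bar X_k\le(c\varepsilon)^{-1}\Big(E\max_kJ_k+\ln\sum_kEZ_k\Big)\le CI_K/\varepsilon .\tag{23}$$

Fix $k$. By (1) and the definition of $\tilde k$,
$$L^+_{\tilde k}\le L_k^++2(P_{D,k}-\Omega_k)+2(\Omega_{\tilde k}-P_{D,\tilde k}).\tag{24}$$
Because $B\ge0$, (2) and (5) give $\Omega-P_D\le C\delta L^++\bar X$ for every candidate. Use this for the last term of (24), and use (22) for the middle term. With (23),
$$(1-C\delta)EL^+_{\tilde k}\le(1+C\delta)EL_k^++CI_K/\varepsilon .$$
This proves (7).

Now let Assumption 3 hold. For small $A\delta$, the second inequality in (5) gives
$$P_\lambda\le CA(L_\lambda+r+X_\lambda).\tag{25}$$
Insert (25) in the first inequality in (5) and integrate over $\lambda$. Since $\int L_\lambda d\rho_{\mathbf y}=L+B$, every candidate satisfies
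$$\Omega-P_D\le CA\delta(L+B+r)+C\bar X-B\le CA\delta(L+r)+C\bar X .\tag{26}$$

For the fixed candidate $k$, (25), (22) and (23) give
$$q_k\le CA(EL_k+EB_k+r+E\bar X_k)\le CA(EL_k+r+\delta q_k+I_K/\varepsilon).$$
The term in $q_k$ can be absorbed on the left. Then (22) yields
$$E|P_{D,k}-\Omega_k|\le CA\delta(EL_k+r)+CI_K/\varepsilon.\tag{27}$$
Inequality (24) also holds with $L$ and $\hat k$ in place of $L^+$ and $\tilde k$. Taking expectations in it and using (23), (26) and (27) proves (8). ■

### A.5 Proof of Proposition 2.1

The bounds on $\gamma$ and $q$ hold because $u_i\in[0,w]$. Write $u_i=w(1/2+z)$. The posterior density of $z\in[-1/2,1/2]$ is proportional to $\exp\{w\xi_iz+O(w^2)\}$.

For an exponentially tilted uniform law on this interval, the variance is a smooth, bounded, even function of the tilt. The mean and third central moment are smooth, bounded and odd. Hence
$$V_{ii}=\frac{w^2}{12}+O\{w^4(1+\xi_i^2)\},\qquad\bar u_i=\frac w2+O\{w^2(1+|\xi_i|)\},$$
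and $\langle(u_i-\bar u_i)^3\rangle=O\{w^4(1+|\xi_i|)\}$.

Observation $i$ contributes $\mathcal S_iV_{ii}=b''(\theta_*)w^2/12+O(w^4)$ to $E\Omega$. By Taylor's theorem, it contributes $b''(\theta_*+w/2)w^2/12+O(w^4)$ to $EP_D$. Subtracting gives the result. ■

### A.6 Proof of Theorem 2.3

We draw the priors at random and then fix them. The posterior is a version of the random energy model of Derrida (1981), and its limiting weights are those of Ruelle (1987).

*Step 1: construction.* Let $\psi(x)=\ln(\sinh x/x)$, the cumulant function of the uniform law on $[-1,1]$. With $Z\sim N(0,1)$, put
$$\Psi(s)=E\psi(sZ),\qquad\tau=\Psi'(\kappa),\qquad v_0=E\psi'(\kappa Z)^2,\qquad v_1=v_0+E\psi''(\kappa Z).$$
Gaussian integration by parts gives $\tau=\kappa(v_1-v_0)$.

We have $|\psi'(x)|\le|x|/3$. Also $\psi''+\psi'^2\ge1/3$, since tilting a symmetric law does not decrease its second moment. Hence $v_0\le1/16$ and $v_1\ge1/3$. The convex conjugate of $\Psi$ satisfies
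$$0<\Psi^*(\tau)=\kappa\tau-\Psi(\kappa)\le\kappa^2/3.$$

Let $N=\lceil e^{n\Psi^*(\tau)}\rceil$. Draw $U_1,\dots,U_N$ independently and uniformly from $[-1,1]^n$, independently of $\mathbf y$. Give $U_j$ prior mass proportional to $e^{|U_j|^2/2}$. Its posterior weight $w_j$ is then proportional to $e^{x_j}$, where $x_j=U_j'\mathbf y$. Different candidates use independent draws.

In Steps 2 and 3 we condition on an infinite sequence $y_1,y_2,\dots$. Almost surely, $n^{-1}\sum_{i\le n}\psi(sy_i)\to\Psi(s)$ for all $s$, and the averages corresponding to $v_0$ and $v_1$ converge.

*Step 2: the weights.* Let $\phi_n(x)=-\ln P(U_1'\mathbf y>x\mid\mathbf y)$. This function is convex by (F2). The Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives $\phi_n(nt)/n\to\Psi^*(t)$ for $t$ near $\tau$. By convexity, the one-sided derivatives of $\phi_n$ at $nt_n$ tend to $(\Psi^*)'(\tau)=\kappa$ whenever $t_n\to\tau$.

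Relabel the atoms so that $x_1>x_2>\cdots$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The representation of uniform order statistics lets us take $e^{-\phi_n(x_j)}=\Gamma_j/\Gamma_{N+1}$. For each fixed $j$, it follows that $x_j/n\to\tau$ and
$$\phi_n(x_1)-\phi_n(x_j)=\ln(\Gamma_j/\Gamma_1).$$
Hence $e^{x_j-x_1}\to(\Gamma_1/\Gamma_j)^{1/\kappa}$.

For large $n$, the slope of $\phi_n$ is at most $4/5$ on $(-\infty,x_1]$. So $e^{x_j-x_1}\le(\Gamma_1/\Gamma_j)^{5/4}$ for all $j\le N$, and this bound is summable. By dominated convergence, the ranked weights converge in $\ell^1$ to weights proportional to $\Gamma_j^{-1/\kappa}$. In particular,
$$S_n:=\sum_jw_j^2\ \xrightarrow{d}\ S:=\frac{\sum_j\Gamma_j^{-2/\kappa}}{(\sum_j\Gamma_j^{-1/\kappa})^2}.$$

Given $\Gamma_2,\Gamma_3,\dots$, the point $\Gamma_1$ is uniform on $(0,\Gamma_2)$. The variable $S$ is a nonconstant rational function of $\Gamma_1^{-1/\kappa}$, and it tends to $1$ as $\Gamma_1\to0$. So the law of $S$ has no atoms and charges every neighborhood of $1$.

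*Step 3: inner products.* Tilt the law of $U_1$ by $e^{\kappa U_1'\mathbf y}$. Under independent tilted laws, $|U_1|^2$ and $U_1'U_2$ are sums of $n$ independent bounded terms, with means $nv_1+o(n)$ and $nv_0+o(n)$.

Fix $\eta,\zeta>0$. Undoing the tilt and applying Hoeffding's inequality, the expected number of atoms with
$$x_j\ge n(\tau-\zeta)\quad\text{and}\quad\big||U_j|^2-nv_1\big|>\eta n$$
is at most $\exp\{n\kappa\zeta-c\eta^2n+o(n)\}$. Likewise, the expected number of pairs $j\ne l$ with both scores above $n(\tau-\zeta)$ and $|U_j'U_l-nv_0|>\eta n$ is at most $\exp\{2n\kappa\zeta-c\eta^2n+o(n)\}$. Both tend to zero for small $\zeta$.

By Step 2, a fixed number of leading atoms carries all but an arbitrarily small weight with high probability. Therefore
$$\frac Ln=v_0+(v_1-v_0)S_n+o_p(1),\qquad\frac{L^+}n=v_1+o_p(1),\qquad\frac\Omega n=\tau+o_p(1).$$
By (1) and $P_D=L^+-L$,
$$\frac{P_D-\Omega}n=(v_1-v_0)(1-\kappa-S_n)+o_p(1),\tag{28}$$
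$$\mathrm{DIC}-D(0)=2n(v_1-\tau)-L+o_p(n).\tag{29}$$
These statements also hold under the joint law of the data and the priors. Under that law, the variables $S_n$ of different candidates converge jointly to independent copies of $S$.

*Step 4: conclusions.* For (i), consider the event $\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{4/3}\le1/10$. Its probability is positive and does not depend on $\kappa$. On this event,
$$1-S\le2\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/\kappa}\le2\cdot10^{-3/(4\kappa)}\le\kappa/2 .$$
By (28), $E|P_D-\Omega|\ge c\kappa n$ on average over the prior, and hence for some prior.

For (ii), the limits of the $L_k/n$ are independent and have no atoms. By (29), the ranking is reversed with probability tending to one. So the conditional probability of reversal, given the priors, tends to one in probability. Moreover,
$$n^{-1}E\Big(L_{\hat k}-K^{-1}\sum_kL_k\ \Big|\ \text{priors}\Big)$$
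lies in $[-1,1]$, and its mean has a positive limit. It therefore exceeds half that limit with probability bounded away from zero. Some choice of priors has both properties. Since $\min_kEL_k\le K^{-1}\sum_kEL_k$, this proves (ii).

For (iii), $\kappa=3/4$ gives
$$2(v_1-\tau)=(v_1+3v_0)/2\in[1/6,v_1).$$
The true model has $L=0$ and $\mathrm{DIC}=D(0)$. The limits of the other $L_k/n$ are independent, and each exceeds $2(v_1-\tau)$ with the same positive probability. Choose $K$ so that at least one does with probability greater than $1-\eta/2$. By (29), for large $n$ the candidate with the largest loss then has the smallest DIC, and loss above $n/6$, with probability at least $1-\eta$. This holds on average over the priors, and hence for some choice of them. ■
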